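\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}

\title[The limits of Catoni's truncation in $\ell_1$-regression]
{The limits of Catoni's truncation in $\ell_1$-regression under finite $\alpha$-th moments}
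\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For samples with finite $\alpha$-th moment, $\alpha\in(1,2)$, Chen, Jin, Li and Xu \cite{CJLX} bounded the excess risk of truncated $\ell_1$-regression by $O((d\log n/n)^{\gamma})$, where $\gamma=(\alpha-1)/\alpha$. We study how far this can be improved at a fixed confidence level. Scale the class of predictions to have $L_\alpha$-diameter at most $1$, let $\sigma\ge1$ bound the $L_\alpha$-norms of the residuals, and suppose that $d\ge C\sigma^{\alpha-1}\log(2\sigma)$ and $n\ge\sigma^{2-\alpha}d$. With the widest influence function and a new tuning, their estimator has excess risk $O((\sigma^{2-\alpha}d/n)^{\gamma})$. We construct a polytope on which no symmetric non-decreasing function of the $n$ losses guarantees a better order for all of its minimizers. For arbitrary functions of the losses, the same lower bound holds on a finite domain with probability at least $1/(3\sigma)$. The minimax rate over the worst domain is $(d/n)^{\gamma}$, so minimizing a robust estimate of the risk loses a power of $\sigma$, and this power vanishes at $\alpha=2$. We also find, up to constants, the worst-case deviations of the untruncated estimator in all sufficiently large dimensions.
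\end{abstract}

\maketitle

\section{Introduction}

Let $(\x_1,y_1),\dots,(\x_n,y_n)$ be independent copies of a random pair $(\x,y)\in\R^d\times\R$. In $\ell_1$-regression over a domain $\Theta\subseteq\R^d$, the quality of a parameter $\theta\in\Theta$ is measured by its excess risk
\[
\Ex(\theta)=R_{\ell_1}(\theta)-\min_{\theta'\in\Theta}R_{\ell_1}(\theta')\quad\text{with}\quad R_{\ell_1}(\theta)=\E|y-\x^T\theta|.
\]
The least absolute deviations (LAD) estimator minimizes the empirical mean of the losses $|y_i-\x_i^T\theta|$. To deal with heavy tails, Zhang and Zhou \cite{ZZ} followed Catoni \cite{Cat} and minimized instead
\begin{equation}\label{e:trunc}
\widehat R_{\varphi,\ell_1}(\theta)=\frac1{n\beta}\sum_{i=1}^n\varphi\big(\beta|y_i-\x_i^T\theta|\big),
\end{equation}
where $\varphi$ is an influence function and $\beta>0$ is a tuning parameter. Chen, Jin, Li and Xu \cite{CJLX} extended both Catoni's mean estimator and \eqref{e:trunc} to samples with finite $\alpha$-th moment, $\alpha\in(1,2)$. Their widest influence function is $\varphi(t)=\log(1+t+t^\alpha/\alpha)$ for $t\ge0$, and their excess risk bound has order $(d\log n/n)^\gamma$. Here and below,
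\[
\gamma=\frac{\alpha-1}{\alpha}.
\]

For the mean, the rate in \cite{CJLX} is optimal by \cite{DLLO}. The constant was improved in \cite{BFLS}, and van Parys and Zwart \cite{PZ} have shown that the improved constant is sharp at high confidence. For multivariate means and linear models without a variance, see \cite{CTBJ,TLSJ}. Our concern is the regression bound of \cite{CJLX} and the principle behind it: estimate the risk of each $\theta$ robustly from its own losses, and minimize the estimate. This principle is widely used, see for instance \cite{BJL,LLM,MM,XYYZ}. The nonlinearity of robust means is a known obstacle in its analysis, and the min--max and tournament procedures of \cite{AC,LL,LM} avoid the obstacle by working with differences of losses. We show that under infinite variance the principle itself has a cost, already at a fixed confidence level, and we determine this cost.

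The bound in \cite{CJLX} uses one quantity, $\sup_\theta\E|y-\x^T\theta|^\alpha$, for the size of both the model and the noise. We separate the two by choosing units in which
\[
\E|\x^T(\theta-\theta')|^\alpha\le1\quad\text{and}\quad\E|y-\x^T\theta|^\alpha\le\sigma^\alpha,\qquad\theta,\theta'\in\Theta,
\]
with $\sigma\ge1$. After optimization in $\beta$, \cite[Theorem 4.2]{CJLX} gives the order $\sigma(d\log n/n)^\gamma$. Fix the confidence level, and let $d\ge C\sigma^{\alpha-1}\log(2\sigma)$ and $n\ge\sigma^{2-\alpha}d$. We prove that another choice of $\beta$ gives the order
\begin{equation}\label{e:rate}
\Big(\frac{\sigma^{2-\alpha}d}{n}\Big)^{\gamma}
\end{equation}
for a class of influence functions containing the widest one (Theorem \ref{t:upper}). Our main result, Theorem \ref{t:main}, says that this is the limit. On an explicit polytope, every symmetric non-decreasing function of the $n$ losses incurs the error \eqref{e:rate} with probability at least $1/3$ under one of two distributions, provided that ties are counted against it. This covers every $\varphi$ and $\beta$ in \eqref{e:trunc}, as well as Catoni's M-estimate of the risk, trimmed means and quantiles. Without symmetry or monotonicity, the conclusion holds on the vertices of the polytope with probability at least $1/(3\sigma)$. In contrast, an estimator of the type introduced by Audibert and Catoni \cite{AC} attains $(d/n)^\gamma$ for every $\sigma$.

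The argument has two parts. For the upper bound, we replace covering numbers by Lewis' change of density \cite{Lew} and Rosenthal's inequality. Lewis' lemma was combined with symmetrization and contraction in work on subspace embeddings \cite{Tal,CP} and on active LAD regression \cite{CD}, and we borrow this idea. In those works the points are sampled according to their Lewis weights, whereas here they come from the heavy-tailed distribution itself. For the lower bound, we arrange the large losses in a staircase with about $\sigma$ steps. Lowering every step by one level gives almost the same histogram as sending the top step to zero. The first move reduces the true risk, while the second can be pure overfitting, and a function of the losses alone has to misjudge one of them. The moment condition allows about $d/\sigma^{\alpha-1}$ points to be overfitted, and each falls by about $\sigma$ levels. This explains the product $\sigma^{2-\alpha}d$.

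Section \ref{s:upper} contains the analysis of \eqref{e:trunc}. Section \ref{s:bench} gives upper and lower bounds for two benchmarks, the LAD estimator and the min--max estimator. The lower bound for minimizers of risk estimates is stated and proved in Section \ref{s:lower}, where Table \ref{tab} compares the rates.

\section{The truncated estimator and its excess risk analysis}\label{s:upper}

We fix $\alpha\in(1,2]$, the endpoint being included for comparison. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change from line to line.

\medskip
{\bf Assumption A1} The set $\Theta\subseteq\R^d$ is compact, $\E|\x|^\alpha<\infty$, and for some $\sigma\ge1$:

(i) $\E|\x^T(\theta-\theta')|^\alpha\le1$ for all $\theta,\theta'\in\Theta$;

(ii) $\E|y-\x^T\theta|^\alpha\le\sigma^\alpha$ for all $\theta\in\Theta$.

\medskip
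On a compact domain, every distribution allowed in \cite[Section 4]{CJLX} satisfies A1 after $(\x,y)$ is divided by a constant. Convexity of $\Theta$ is not required.

\medskip
{\bf Assumption A2} The function $\varphi$ is locally absolutely continuous on $[0,\infty)$, $\varphi(0)=0$, and for almost every $t>0$,
\[
|\varphi'(t)-1|\le\min\{1,t^{\alpha-1}\},\qquad\varphi'(t)\le2/t.
\]

The function $\min\{t,1\}$ satisfies A2. So does the widest function of \cite{CJLX}, for which
\[
\varphi'(t)=\frac{1+t^{\alpha-1}}{1+t+t^\alpha/\alpha}.
\]
Indeed, $-t^\alpha\le\varphi'(t)-1\le t^{\alpha-1}$ for $t\le1$, $0\le\varphi'(t)\le1$ for $t\ge1$, and $t\varphi'(t)\le\alpha$ for all $t$.

Write $z=(\x,y)$, $Pf=\E f(z)$ and $P_nf=\frac1n\sum_{i=1}^nf(z_i)$. Let $\theta^*$ minimize $R_{\ell_1}$ on $\Theta$, and put
\[
L_\theta=|y-\x^T\theta|,\qquad\xi=y-\x^T\theta^*,\qquad K=\{u\in\R^d:\E|\x^Tu|^\alpha\le1\}.
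\]
Then $L_\theta=|\xi-\x^Tu|$ with $u=\theta-\theta^*\in K$. We call a measurable function $g(z,t)$ a \emph{contraction} if it is $1$-Lipschitz in $t\in\R$ and $g(z,0)=0$, and we write $g_u(z)=g(z,\x^Tu)$.

We shall use three classical inequalities. Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs, independent of the sample. By symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, for a contraction $g$, a Borel set $G$ and $r\ge1$,
\begin{equation}\label{e:contr}
\E\sup_{u\in K}\big|(P_n-P)(g_u\one_G)\big|^r\le\Big(\frac4n\Big)^r\,\E\sup_{u\in K}\Big|\sum_{i=1}^n\epsilon_i\one_G(z_i)\x_i^Tu\Big|^r.
\end{equation}
Next, let $Z=\sup_f|(P_n-P)f|$ for a countable class with $|f|\le B$ and $Pf^2\le\nu$. Talagrand's inequality \cite{Bou} gives, with probability at least $1-e^{-k}$,
\begin{equation}\label{e:tal}
Z\le C\Big(\E Z+\sqrt{\frac{\nu k}{n}}+\frac{Bk}{n}\Big).
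\end{equation}
Our classes depend continuously on $u$, so countability is no restriction. Finally, Rosenthal's inequality \cite{Ros} states that independent centered variables $Y_i$ satisfy, for $r\ge2$,
\begin{equation}\label{e:ros}
\E\Big|\sum_iY_i\Big|^r\le C_r\Big[\Big(\sum_i\E Y_i^2\Big)^{r/2}+\sum_i\E|Y_i|^r\Big].
\end{equation}

The first lemma is a form of Lewis' theorem \cite{Lew}; we include the short proof. Put $\alpha'=\alpha/(\alpha-1)=1/\gamma$. We ignore the trivial case in which $\x=0$ almost surely.

\begin{lemma}\label{l:lewis}
Suppose that $\E|\x|^\alpha<\infty$, and let $D\le d$ be the dimension of the linear span of the support of $\x$. There is a linear image $W\in\R^D$ of $\x$ such that
\begin{equation}\label{e:lewis}
\E\big[|W|^{\alpha-2}WW^T\big]=I_D,\qquad\E|W|^\alpha=D.
\end{equation}
Moreover, there are vectors $a_u\in\R^D$ such that, almost surely, $\x^Tu=\langle W,a_u\rangle$ for all $u\in K$. They satisfy $|a_u|\le1$ and
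\begin{equation}\label{e:dual}
\sup_{u\in K}|\langle\zeta,a_u\rangle|^{\alpha'}\le\E\Big[|W|^\alpha\,\big|\big\langle\zeta,W/|W|\big\rangle\big|^{\alpha'}\Big],\qquad\zeta\in\R^D.
\end{equation}
The integrands are taken to be zero when $W=0$.
\end{lemma}

\begin{proof}
Identify the span of the support with $\R^D$. The map $A\mapsto(\E|A\x|^\alpha)^{1/\alpha}$ is a norm on $D\times D$ matrices, so $\log|\det A|-\frac1\alpha\E|A\x|^\alpha$ attains its maximum at an invertible $A$. Put $W=A\x$. Differentiation along $(I_D+tB)A$ at $t=0$ gives $\operatorname{tr}B=\E[|W|^{\alpha-2}W^TBW]$ for every matrix $B$, which is \eqref{e:lewis}.

The vectors $a_u$ exist because $A$ is invertible. For $u\in K$, \eqref{e:lewis} and the Cauchy--Schwarz inequality give
\[
|a_u|^2=\E\big[|W|^{\alpha-2}\langle W,a_u\rangle^2\big]\le|a_u|^{2-\alpha}\,\E|\x^Tu|^\alpha\le|a_u|^{2-\alpha},
\]
so $|a_u|\le1$. Also by \eqref{e:lewis},
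\[
\langle\zeta,a_u\rangle=\E\big[|W|^{\alpha-1}\langle\zeta,W/|W|\rangle\,\x^Tu\big].
\]
H\"older's inequality and $(\alpha-1)\alpha'=\alpha$ now give \eqref{e:dual}.
\end{proof}

The second lemma takes the place of the covering argument. It will be essential that \eqref{e:max2} contains no term of order $\tau d/n$, since we truncate at a level where such a term would dominate.

\begin{lemma}\label{l:max}
Suppose that $\E|\x|^\alpha<\infty$. Let $g$ be a contraction and let $d_*\ge d$ be a real number. If $M^\alpha\ge n$, then
\begin{equation}\label{e:max1}
\E\sup_{u\in K}\big|(P_n-P)(g_u\one_{\{|W|\le M\}})\big|\le\frac{C_\alpha}{n}(d_*n)^\gamma M^{2-\alpha}.
\end{equation}
If $|g|\le\tau$ and $\tau^\alpha\ge n/d_*$, then
\begin{equation}\label{e:max2}
\E\sup_{u\in K}|(P_n-P)g_u|\le C_\alpha\sqrt{\frac{d_*\tau^{2-\alpha}}{n}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=\sum_i\epsilon_iW_i\one_{\{|W_i|\le M\}}$. For a unit vector $e$ and $r\ge2$, \eqref{e:lewis} gives
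\[
\E\big[|\langle W,e\rangle|^r\one_{\{|W|\le M\}}\big]\le M^{r-\alpha}\,\E\big[|W|^{\alpha-2}\langle W,e\rangle^2\big]=M^{r-\alpha}.
\]
Since $\alpha'\ge2$ and $nM^{-\alpha}\le1$, we obtain from \eqref{e:ros} that
\[
\E|\langle\zeta,e\rangle|^{\alpha'}\le C_\alpha M^{\alpha'}\big[(nM^{-\alpha})^{\alpha'/2}+nM^{-\alpha}\big]\le C_\alpha nM^{\alpha'-\alpha}.
\]
Apply \eqref{e:dual} with $W$ independent of $\zeta$. By Fubini's theorem and $\E|W|^\alpha\le d_*$,
\[
\E\sup_{u\in K}|\langle\zeta,a_u\rangle|^{\alpha'}\le C_\alpha d_*nM^{\alpha'-\alpha}.
\]
Jensen's inequality and \eqref{e:contr} give \eqref{e:max1}, because $(\alpha'-\alpha)\gamma=2-\alpha$.

For \eqref{e:max2}, choose $M^2=\tau(d_*n)^{1/\alpha}$. Then $M^{2\alpha}=\tau^\alpha d_*n\ge n^2$, and the right-hand side of \eqref{e:max1} equals $C_\alpha\tau d_*M^{-\alpha}$. The set $\{|W|>M\}$ contributes at most $2\tau\PP(|W|>M)\le2\tau d_*M^{-\alpha}$. It remains to note that $\tau d_*M^{-\alpha}=(d_*\tau^{2-\alpha}/n)^{1/2}$.
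\end{proof}

We are ready for the improved excess risk bound.

\begin{theorem}\label{t:upper}
Suppose that A1 and A2 hold. For $\delta\in(0,\frac12)$, set
\[
m=\sigma^{2-\alpha}d+\sigma\log(2\sigma)\log\frac1\delta,\qquad\beta=\frac1\sigma\Big(\frac mn\Big)^{1/\alpha}.
\]
With probability at least $1-2\delta$, every $\theta\in\Theta$ with $\widehat R_{\varphi,\ell_1}(\theta)\le\widehat R_{\varphi,\ell_1}(\theta^*)$ satisfies
\[
\Ex(\theta)\le C_\alpha\Big(\frac mn\Big)^\gamma.
\]
In particular, this holds for every minimizer of \eqref{e:trunc}.
\end{theorem}

\begin{remark}
Let $v=\sup_\theta\E|y-\x^T\theta|^\alpha>0$ in the original units. After division by $2v^{1/\alpha}$, A1 holds with $\sigma=1$, and the theorem gives the bound $C_\alpha v^{1/\alpha}((d+\log\frac1\delta)/n)^\gamma$. Thus the factor $\log n$, the radius of $\Theta$ and the moments of $|\x|$ can all be removed from \cite[Corollary 4.3]{CJLX}. When $d\ge\sigma^{\alpha-1}\log(2\sigma)\log\frac1\delta$, the first term of $m$ dominates and we obtain \eqref{e:rate}. We do not claim that the second term of $m$ is sharp.
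\end{remark}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Write $k=\log\frac1\delta$, $\tau=1/\beta$, $d_*=m/\sigma^{2-\alpha}$ and $\eta=(m/n)^\gamma$. The definitions give $d_*\ge d$, $k\le2d_*$, $\tau^\alpha\ge n/d_*$, and
\begin{equation}\label{e:ident}
\Big(\frac\sigma\tau\Big)^{\alpha-1}=\sqrt{\frac{d_*\tau^{2-\alpha}}n}=\eta,\qquad\frac{\tau k\log(2\sigma)}n\le\eta.
\end{equation}
For $t\ge0$, define $\psi(t)=\tau\varphi(\min\{t/\tau,\sigma\})$. By A2, almost everywhere,
\begin{equation}\label{e:psi}
0\le\psi'(t)\le2\min\{1,\tau/t\},\qquad|\psi'(t)-1|\le(t/\tau)^{\alpha-1}.
\end{equation}
Since $\psi$ is constant on $[\sigma\tau,\infty)$, we also have $0\le\psi\le3\tau\log(2\sigma)$. Put $f_\theta=\psi(L_\theta)-\psi(L_{\theta^*})$.

We first bound the bias. By \eqref{e:psi}, H\"older's inequality and A1,
\begin{equation}\label{e:bias}
|Pf_\theta-\Ex(\theta)|\le\tau^{1-\alpha}\,\E\big[|\x^T(\theta-\theta^*)|\max\{L_\theta,L_{\theta^*}\}^{\alpha-1}\big]\le\tau^{1-\alpha}(2\sigma^\alpha)^\gamma\le2\eta.
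\end{equation}

Next we bound $Z=\sup_\theta|(P_n-P)f_\theta|$. Let $T_0=[0,\tau]$ and $T_j=(2^{j-1}\tau,2^j\tau]$ for $j\ge1$, and put $\psi_j(t)=\int_0^t\psi'\one_{T_j}$. By \eqref{e:psi}, $\psi_j$ is $2^{2-j}$-Lipschitz. Hence
\[
g^{(j)}(z,t)=2^{j-2}\big(\psi_j(|\xi-t|)-\psi_j(|\xi|)\big)
\]
is a contraction bounded by $2^j\tau$. For $u=\theta-\theta^*$ we have
\[
f_\theta=\sum_{j\ge0}2^{2-j}g^{(j)}_u,\qquad P\big(g_u^{(j)}\big)^2\le(2^j\tau)^{2-\alpha}\,\E|\x^Tu|^\alpha\le(2^j\tau)^{2-\alpha}.
\]
The series $\sum_j2^{-j}2^{j(2-\alpha)/2}=\sum_j2^{-j\alpha/2}$ converges. Therefore \eqref{e:max2} gives $\E Z\le C_\alpha\eta$, and Minkowski's inequality gives $Pf_\theta^2\le C\tau^{2-\alpha}$. By \eqref{e:tal} and \eqref{e:ident}, with probability at least $1-\delta$,
\begin{equation}\label{e:Z}
Z\le C_\alpha\eta.
\end{equation}

Finally, we control the part of $\varphi$ that was cut off. Let $Y=\varphi(L_{\theta^*}/\tau)-\psi(L_{\theta^*})/\tau$. The bound $\varphi'(t)\le2/t$ implies
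\[
e^{Y/2}\le\max\Big\{1,\frac{L_{\theta^*}}{\sigma\tau}\Big\}\le1+\Big(\frac{L_{\theta^*}}{\sigma\tau}\Big)^\alpha,
\]
so $\E e^{Y/2}\le\exp(\tau^{-\alpha})$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{e:Y}
\tau P_nY\le2\tau^{1-\alpha}+\frac{2\tau k}n\le C\eta.
\end{equation}
Since $\psi(t)\le\tau\varphi(t/\tau)$, the inequality $\widehat R_{\varphi,\ell_1}(\theta)\le\widehat R_{\varphi,\ell_1}(\theta^*)$ implies $P_nf_\theta\le\tau P_nY$. Together with \eqref{e:bias}, \eqref{e:Z} and \eqref{e:Y}, this gives $\Ex(\theta)\le2\eta+Z+\tau P_nY\le C_\alpha\eta$.
\end{proof}

\section{Upper and lower bounds for the LAD and min--max estimators}\label{s:bench}

We now consider two estimators against which Theorem \ref{t:upper} should be compared. The first does not truncate at all, and the second truncates differences of losses. Denote
\[
s=\min\{\sigma,d^{1/\alpha}\},\qquad\eta_{\rm LAD}=s^{2-\alpha}\Big(\frac dn\Big)^\gamma+\frac{s}{\delta^{1/\alpha}n^\gamma}.
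\]

\subsection{Upper bounds}

\begin{theorem}\label{t:ladup}
Suppose that A1 holds and $\delta\in(0,\frac12)$. With probability at least $1-2\delta$, every minimizer $\bar\theta$ of $P_nL_\theta$ over $\Theta$ satisfies $\Ex(\bar\theta)\le C_\alpha\eta_{\rm LAD}$.
\end{theorem}

\begin{proof}
Let $f_\theta=L_\theta-L_{\theta^*}$, which comes from the contraction $g(z,t)=|\xi-t|-|\xi|$. Note that $P_nf_{\bar\theta}\le0$. By \eqref{e:contr}, $|a_u|\le1$ and Jensen's inequality,
\[
\E\sup_\theta|(P_n-P)f_\theta|^\alpha\le\Big(\frac4n\Big)^\alpha\E\Big(\sum_i|W_i|^2\Big)^{\alpha/2}\le4^\alpha n^{1-\alpha}d.
\]
Thus $\Ex(\bar\theta)\le4(d/\delta)^{1/\alpha}n^{-\gamma}$ with probability at least $1-\delta$. This settles the case $s=d^{1/\alpha}$.

Suppose that $s=\sigma$. Put $M=\sigma n^{1/\alpha}$, $G=\{|W|\le M\}$ and $Z=\sup_\theta|(P_n-P)(f_\theta\one_G)|$. Since $f_\theta\ge-L_{\theta^*}$, we have $P_n(f_{\bar\theta}\one_G)\le P_n(L_{\theta^*}\one_{G^c})$. H\"older's inequality gives $P(f_\theta\one_{G^c})\le\PP(G^c)^\gamma$. Therefore
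\begin{equation}\label{e:lad}
\Ex(\bar\theta)\le Z+P_n(L_{\theta^*}\one_{G^c})+\PP(G^c)^\gamma,\qquad\PP(G^c)\le\frac d{n\sigma^\alpha}.
\end{equation}
By \eqref{e:max1}, $\E Z\le C_\alpha\sigma^{2-\alpha}(d/n)^\gamma$. Also $|f_\theta\one_G|\le M$ and $P(f_\theta^2\one_G)\le M^{2-\alpha}\le M^2/n$. For $k=\log\frac1\delta$ we have $\sqrt k+k\le C\delta^{-1/\alpha}$, so \eqref{e:tal} gives $Z\le C_\alpha\eta_{\rm LAD}$ with probability at least $1-\delta$.

The variable $Y=L_{\theta^*}\one_{G^c}$ has mean at most $\sigma\PP(G^c)^\gamma\le\sigma^{2-\alpha}(d/n)^\gamma$. The von Bahr--Esseen inequality \cite[Theorem 2]{BE} gives
\[
\E|P_nY-PY|^\alpha\le2n^{1-\alpha}\E|Y-PY|^\alpha\le2n^{1-\alpha}(2\sigma)^\alpha.
\]
Hence $P_nY\le C\eta_{\rm LAD}$ with probability at least $1-\delta$, and the claim follows from \eqref{e:lad}.
\end{proof}

The next estimator is the $\ell_1$ analogue of the one in \cite{AC}. Its bound does not involve $\sigma$.

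\begin{theorem}\label{t:minmax}
Suppose that A1 holds and $\delta\in(0,\frac12)$. Let $d_*=d+\log\frac1\delta$, $\tau=(n/d_*)^{1/\alpha}$ and $\chi(t)=\max\{-\tau,\min\{t,\tau\}\}$. With probability at least $1-\delta$, every solution $\tilde\theta$ of
\[
\min_{\theta\in\Theta}\max_{\theta'\in\Theta}Q(\theta,\theta')\quad\text{with}\quad Q(\theta,\theta')=P_n\chi(L_\theta-L_{\theta'})
\]
satisfies $\Ex(\tilde\theta)\le C_\alpha(d_*/n)^\gamma$.
\end{theorem}

\begin{proof}
The function $\chi(|\xi-t|-|\xi|)$ is a contraction bounded by $\tau$. Moreover, $|\chi(t)-t|\le\tau^{1-\alpha}|t|^\alpha$ and $\chi(t)^2\le\tau^{2-\alpha}|t|^\alpha$. By A1(i), \eqref{e:max2} and \eqref{e:tal}, with probability at least $1-\delta$,
\[
\eta:=\sup_\theta|Q(\theta,\theta^*)-\Ex(\theta)|\le C_\alpha\Big(\tau^{1-\alpha}+\sqrt{\frac{d_*\tau^{2-\alpha}}n}+\frac{\tau d_*}n\Big)\le C_\alpha\Big(\frac{d_*}n\Big)^\gamma.
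\]
Since $Q$ is antisymmetric and $\Ex\ge0$,
\[
\Ex(\tilde\theta)-\eta\le\max_{\theta'}Q(\tilde\theta,\theta')\le\max_{\theta'}Q(\theta^*,\theta')\le\eta.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

For an integer $1\le q\le d-1$, consider the polytope
\begin{equation}\label{e:poly}
\Theta_q=\Big\{\theta=(t,w)\in\R\times\R^{d-1}:\ 0\le w_j\le t\le1\text{ for all }j,\ \ \sum_jw_j\le qt\Big\}.
\end{equation}
Its vertices are the origin and the points $(1,w)$, where $w\in\{0,1\}^{d-1}$ has at most $q$ ones. If $J$ is uniform on $\{1,\dots,d-1\}$, then for $(t,w),(t',w')\in\Theta_q$,
\begin{equation}\label{e:w}
\E w_J\le\frac{qt}{d-1},\qquad\E|w_J-w_J'|^\alpha\le\E|w_J-w'_J|\le\frac{2q}{d-1}.
\end{equation}
We shall specify a distribution of $(\x,y)$ by giving the residual $y-\x^T\theta$ as a random affine function of $\theta$.

\begin{theorem}\label{t:ladlow}
Let $\sigma\ge1$, $d\ge385$, $\delta\in(0,\frac18]$ and $\eta_{\rm LAD}\le1$. There are an integer $q$ and a distribution satisfying A1 on $\Theta_q$ such that, with probability at least $2\delta$, every LAD estimator $\bar\theta$ has $\Ex(\bar\theta)\ge c\,\eta_{\rm LAD}$.
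\end{theorem}

\begin{proof}
Let $s_0=\min\{\sigma,((d-1)/384)^{1/\alpha}\}$, so that $s_0\ge1$ and $cs\le s_0\le s$. We use two choices of parameters:
\[
\text{(a)}\quad q=\Big\lfloor\frac{d-1}{64s_0^\alpha}\Big\rfloor\ge6,\quad\mu=\frac q2;\qquad\qquad\text{(b)}\quad q=1,\quad\mu=4\delta.
\]
Put $H=s_0(n/(2\mu))^{1/\alpha}$ and $b=qH/(16n)$. Up to absolute constants, $b$ is the first term of $\eta_{\rm LAD}$ in case (a) and the second term in case (b). The hypothesis $\eta_{\rm LAD}\le1$ gives $b\le1/16$ and $n\ge d$, hence $\mu/n\le1/2$.

Let the residual be $bt$ with probability $1-\mu/n$, and $H(1-w_J)$ otherwise, with an independent uniform label $J$. By \eqref{e:w}, the moments in A1(i) and A1(ii) are at most $b^\alpha+s_0^\alpha q/(d-1)\le1$ and $b^\alpha+s_0^\alpha/2\le\sigma^\alpha$, respectively. Since $\mu\le q\le(d-1)/64$,
\[
R_{\ell_1}(\theta)-R_{\ell_1}(0)\ge\frac{bt}2-\frac{\mu H}n\cdot\frac{qt}{d-1}=bt\Big(\frac12-\frac{16\mu}{d-1}\Big)\ge\frac{bt}4.
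\]

Let $N$ be the number of observations of the second type, and suppose that $q/16<N\le q$. For fixed $t$, the empirical risk is minimized by taking $w_j=t$ on the observed labels. Its value is then $((n-N)bt+NH(1-t))/n$, which is strictly decreasing in $t$ because $NH>nb$. So every LAD estimator has $t=1$ and excess risk at least $b/4$.

In case (a), Chebyshev's inequality gives $\PP(q/16<N\le q)\ge1-128/(49q)\ge\frac12$. In case (b), $\PP(N=1)\ge\mu(1-\mu)\ge2\delta$. We take the case with the larger $b$.
\end{proof}

The standard hypercube argument shows that the dimension term in Theorem \ref{t:minmax} is optimal.

\begin{lemma}\label{l:cube}
Let $n\ge d$ and $\Theta=[0,1]^d$. For every estimator $\hat\theta$ with values in $\Theta$, there is a distribution satisfying A1 with $\sigma=1$ under which $\Ex(\hat\theta)\ge\frac1{32}(d/n)^\gamma$ with probability at least $\frac13$.
\end{lemma}

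\begin{proof}
Let $H=(4n/d)^{1/\alpha}$. Let $\x=He_j$ with probability $1/(4n)$ for each basis vector $e_j$, and $\x=0$ otherwise. For $\omega\in\{0,1\}^d$, put $y=\x^T\omega$. Then A1 holds with $\sigma=1$, and $\Ex(\theta)=\frac H{4n}\|\theta-\omega\|_1$. Choose $\omega$ uniformly at random. Each coordinate is unobserved with probability at least $3/4$, so $\E\|\hat\theta-\omega\|_1\ge3d/8$. As $\|\hat\theta-\omega\|_1\le d$, it follows that $\PP(\|\hat\theta-\omega\|_1\ge d/16)\ge1/3$. The same bound holds for some fixed $\omega$, and $Hd/(64n)\ge\frac1{32}(d/n)^\gamma$.
\end{proof}

\begin{remark}
For $\sigma=1$, the rate $\eta_{\rm LAD}$ has the order $(d/n)^\gamma$ exactly when $\delta$ is at least of order $d^{-(\alpha-1)}$. In that range, truncation cannot improve the worst-case order. For large $\sigma$ and $d\ge\sigma^\alpha$, it helps even at a fixed confidence level when $\alpha<2$: it reduces the factor $\sigma^{2-\alpha}$ to $\sigma^{(2-\alpha)\gamma}$.
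\end{remark}

\section{A lower bound for minimizers of risk estimates}\label{s:lower}

Theorems \ref{t:upper} and \ref{t:minmax} differ by the factor $\sigma^{(2-\alpha)\gamma}$ in the dimension term. One might hope to remove it with a better influence function, or with a different robust estimate of the mean. We prove that neither is possible.

\subsection{Main results}

Denote the vector of losses at $\theta$ by
\[
\LL(\theta)=\big(|y_1-\x_1^T\theta|,\dots,|y_n-\x_n^T\theta|\big).
\]

\begin{definition}
A \emph{risk estimate} is a Borel function $\Phi:[0,\infty)^n\to\R$. It is \emph{regular} if it is invariant under permutations and non-decreasing in each coordinate. A sample \emph{misleads $\Phi$ by $\Delta$} on $\Theta$ if there is $\theta\in\Theta$ with $\Ex(\theta)\ge\Delta$ such that
\[
\Phi(\LL(\theta))\le\Phi(\LL(\theta'))\quad\text{for all }\theta'\in\Theta\text{ with }\Ex(\theta')<\Delta.
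\]
\end{definition}

If the sample misleads $\Phi$ by $\Delta$ and $\Phi(\LL(\cdot))$ attains its minimum, then some minimizer has excess risk at least $\Delta$. Ties have to be counted in this way, since every estimator minimizes a constant $\Phi$. The upper bounds in \cite{CJLX} and in this paper hold for all minimizers.

\begin{theorem}\label{t:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $\sigma\ge1$ and
\[
d\ge C_0\sigma^{\alpha-1}\log(2\sigma),\qquad n\ge\sigma^{2-\alpha}d,\qquad\Delta=2^{-16}\Big(\frac{\sigma^{2-\alpha}d}n\Big)^\gamma.
\]
Then there is an integer $q$, depending only on $\alpha,\sigma,d$, such that:

{\rm(i)} For every regular risk estimate $\Phi$, there is a distribution satisfying A1 on $\Theta_q$ under which, with probability at least $\frac13$, the sample misleads $\Phi$ by $\Delta$ on $\Theta_q$.

{\rm(ii)} For every risk estimate $\Phi$, there is a distribution satisfying A1 on the vertex set of $\Theta_q$ under which, with probability at least $\frac1{3\sigma}$, the sample misleads $\Phi$ by $\Delta$ on that set.
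\end{theorem}

\begin{remark}
The function $\Phi$ may be designed with knowledge of $\alpha,\sigma,d,n$, the confidence level and the domain. Part (i) applies to \eqref{e:trunc} for every non-decreasing $\varphi$ and every fixed $\beta>0$, whether or not A2 holds. Part (ii) also applies to the median-of-means, and to estimates that tune themselves from $\LL(\theta)$. The theorem does not concern procedures that penalize $\theta$, weight observations by their covariates, or compare losses at two parameters. Theorem \ref{t:minmax} shows that the last kind does escape the bound.
\end{remark}

When the noise is large enough, no regular risk estimate improves on LAD by more than a logarithmic factor in the worst case.

\begin{corollary}\label{c:main}
Let $d$ be larger than a constant depending on $\alpha$, and let $n\ge d^{1/(\alpha-1)}$. There are $\sigma$ and $q$ such that every regular risk estimate, under some distribution satisfying A1 on $\Theta_q$, is misled with probability at least $\frac13$ by
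\[
c_\alpha\,\frac{d^{1/\alpha}}{n^\gamma}\,(\log d)^{-\frac{2-\alpha}\alpha}.
\]
\end{corollary}

At a fixed confidence level and for every $\sigma$, LAD attains $d^{1/\alpha}n^{-\gamma}$ and the min--max estimator attains $d^\gamma n^{-\gamma}$. For $\alpha=3/2$, for instance, the rates are $(d^2/n)^{1/3}$ and $(d/n)^{1/3}$, and Corollary \ref{c:main} gives the lower bound $(d^2/(n\log d))^{1/3}$. Table \ref{tab} collects the results for moderate $\sigma$. Its last three rows are sharp up to constants depending on $\alpha$ and $\delta$.

\begin{table}[htbp]
\centering
\caption{Worst-case excess risk over domains and distributions satisfying A1, divided by $(d/n)^\gamma$, for fixed $\delta\le\frac18$, $d\ge C\sigma^\alpha$ and large $n$}\label{tab}
\begin{tabular}{l|c}
\hline
Upper bound of \cite{CJLX} with the best $\beta$ & $\sigma(\log n)^\gamma$\\
\hline
LAD estimator & $\sigma^{2-\alpha}$\\
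\hline
Best regular risk estimate, attained by \eqref{e:trunc} & $\sigma^{(2-\alpha)(\alpha-1)/\alpha}$\\
\hline
Best estimator & $1$\\
\hline
\end{tabular}
\end{table}

\subsection{Proofs of Theorem \ref{t:main} and Corollary \ref{c:main}}

We begin with the construction and two lemmas about it. Set
\[
S=\lfloor\sigma\rfloor,\qquad\mu=\Big\lfloor\frac{d-1}{1024\,\sigma^{\alpha-1}}\Big\rfloor,\qquad q=8\mu,\qquad m=S\mu,
\]
\[
h=\frac1{16}\Big(\frac nm\Big)^{1/\alpha},\qquad b=\frac{mh}{4n}=\frac1{64}\Big(\frac mn\Big)^\gamma.
\]
The staircase will have $S$ steps of height $h$, each holding a number of observations of order $\mu$. Choose $C_0$ so large that $\mu\ge3\log(6\sigma)$. Then $2^{-13}\sigma^{2-\alpha}d\le m\le n/1024$. Since $\gamma\le\frac12$, we have
\begin{equation}\label{e:par}
\Delta\le\frac b8,\qquad\frac q{d-1}\le\frac1{128\,\sigma^{\alpha-1}}.
\end{equation}

Each observation has a class $I\in\{0,1,\dots,S\}$ and an independent label $J$, uniform on $\{1,\dots,d-1\}$. The class probabilities are
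\[
\PP(I=j)=\frac\mu n\quad(1\le j<S),\qquad\PP(I=S)=\frac{4\mu}n,
\]
and class $0$ takes the remaining mass. Thus $p=\PP(I\ge1)$ satisfies $m/n\le p\le4m/n\le\frac12$. For an integer $r$ and a class $j\ge1$, let the \emph{level} $\lambda_r(j)\in\{1,\dots,S\}$ be congruent to $j+r$ modulo $S$.

For $\kappa\in\{1,2\}$ and $0\le r<S$, define two distributions by their residuals at $\theta=(t,w)\in\Theta_q$:
\begin{align*}
A_r:\qquad y-\x^T\theta&=\begin{cases}bt,&I=0,\\ \lambda_r(I)h,&I\ge1,\ \lambda_r(I)<S,\\ \kappa Sh(1-w_J),&I\ge1,\ \lambda_r(I)=S,\end{cases}\\[1mm]
B_r:\qquad y-\x^T\theta&=\begin{cases}\kappa b(1-t),&I=0,\\ (\lambda_{r+1}(I)-1+t)h,&I\ge1.\end{cases}
\end{align*}
All residuals are non-negative on $\Theta_q$, so they coincide with the losses.

\begin{lemma}\label{l:laws}
Each of the distributions $A_r,B_r$ satisfies A1 on $\Theta_q$. Under each of them the origin minimizes the risk, and $\Ex(t,w)\ge bt/4$.
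\end{lemma}

\begin{proof}
The residuals are at most $2b\le1/32$ in class $0$, and at most $2Sh$ in the other classes. Hence their $\alpha$-th moment is at most
\[
\frac1{32}+\frac{4m}n(2Sh)^\alpha=\frac1{32}+4\Big(\frac S8\Big)^\alpha\le\sigma^\alpha,
\]
which is A1(ii). Under $B_r$, the moment in A1(i) is at most $(2b)^\alpha+ph^\alpha\le\frac1{32}+\frac14$. Under $A_r$, by \eqref{e:w} and \eqref{e:par}, it is at most
\[
b^\alpha+\frac{4\mu}n(2Sh)^\alpha\frac{2q}{d-1}\le b^\alpha+\frac{S^{\alpha-1}q}{d-1}\le1.
\]

For the risks, recall that $S\mu h/n=4b$. Under $A_r$,
\[
R_{\ell_1}(\theta)-R_{\ell_1}(0)\ge(1-p)bt-\frac{4\mu}n\cdot2Sh\cdot\frac{qt}{d-1}\ge bt\Big(\frac12-\frac{32q}{d-1}\Big)\ge\frac{bt}4.
\]
Under $B_r$,
\[
R_{\ell_1}(\theta)-R_{\ell_1}(0)=t\big(ph-(1-p)\kappa b\big)\ge t(4b-2b)=2bt.\qedhere
\]
\end{proof}

We generate the samples from all these distributions with the same independent pairs $(I_i,J_i)$, $1\le i\le n$. Let $N_j$ be the number of observations in class $j$, and define the event
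\[
\Omega_0=\{N_j\le2\mu\text{ for }1\le j<S\}\cap\{2\mu\le N_S\le8\mu\}.
\]
Define random vectors $V_r,U_r\in[0,\infty)^n$ by
\[
(V_r)_i=\begin{cases}0,&I_i=0,\\ \lambda_r(I_i)h,&I_i\ge1,\end{cases}\qquad\quad(U_r)_i=\begin{cases}b,&I_i=0,\\(\lambda_{r+1}(I_i)-1)h,&I_i\ge1.\end{cases}
\]
Note that $V_S=V_0$.

\begin{lemma}\label{l:stair}
We have $\PP(\Omega_0)\ge\frac23$. On $\Omega_0$, the following statements hold.

{\rm(a)} Under $A_r$, there is a vertex $(1,w)$ of $\Theta_q$ with $\LL(1,w)=U_r$.

{\rm(b)} Under $B_r$, the vertex $(1,0)$ has $\LL(1,0)=V_{r+1}$.

{\rm(c)} $\Phi(V_1)\le\Phi(V_0)$ for every regular risk estimate $\Phi$.
\end{lemma}

\begin{proof}
By the Chernoff bounds, each of the $S+1$ inequalities defining $\Omega_0$ fails with probability at most $e^{-\mu/3}\le1/(6\sigma)$. This gives the first claim.

For (a), let $w$ be the indicator of the set of labels observed in the class of level $S$. On $\Omega_0$ there are at most $8\mu=q$ such labels, so $(1,w)$ is a vertex. At this vertex the losses equal $b$ in class $0$, vanish in the class of level $S$, and equal $\lambda_r(j)h$ in every other class $j$. This vector is $U_r$, because $\lambda_{r+1}(j)-1$ equals $\lambda_r(j)$ if $\lambda_r(j)<S$ and equals $0$ otherwise. Statement (b) follows from the definition of $B_r$.

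For (c), both vectors take values in $\{0,h,\dots,Sh\}$ and have the same number of non-zero entries. For $2\le j\le S$, the number of entries that are at least $jh$ is $N_j+\dots+N_S$ in $V_0$ and $N_{j-1}+\dots+N_{S-1}$ in $V_1$. On $\Omega_0$ we have $N_{j-1}\le N_S$. Hence the increasing rearrangement of $V_1$ is coordinatewise at most that of $V_0$, which implies (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) Take $\kappa=2$. By Lemma \ref{l:laws} and \eqref{e:par}, under both $A_0$ and $B_0$, every point with $t=1$ has excess risk at least $\Delta$, and every point $\theta'=(t,w)$ with $\Ex(\theta')<\Delta$ has $t<\frac12$. For such a point, $2(1-w_j)\ge2(1-t)\ge1$ for all $j$. Thus, coordinatewise,
\begin{equation}\label{e:good}
\LL(\theta')\ge V_0\ \text{ under }A_0,\qquad\LL(\theta')\ge U_0\ \text{ under }B_0.
\end{equation}

On $\Omega_0\cap\{\Phi(U_0)\le\Phi(V_0)\}$, Lemma \ref{l:stair}(a), \eqref{e:good} and monotonicity show that the sample from $A_0$ misleads $\Phi$ by $\Delta$. On $\Omega_0\cap\{\Phi(U_0)>\Phi(V_0)\}$, Lemma \ref{l:stair}(c) gives $\Phi(V_1)<\Phi(U_0)$. There, Lemma \ref{l:stair}(b) and \eqref{e:good} show that the sample from $B_0$ misleads $\Phi$ by $\Delta$. The two events partition $\Omega_0$, so one of them has probability at least $\frac13$.

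(ii) Take $\kappa=1$ and restrict the domain to the vertices of $\Theta_q$. Under each distribution, the origin is the only vertex with excess risk below $\Delta$. Its loss vector is $V_r$ under $A_r$ and $U_r$ under $B_r$. By Lemma \ref{l:stair}(a) and (b), the sample from $A_r$ misleads $\Phi$ by $\Delta$ on
\[
\Omega_0\cap\{\Phi(U_r)\le\Phi(V_r)\},
\]
and the sample from $B_r$ does so on
\[
\Omega_0\cap\{\Phi(V_{r+1})\le\Phi(U_r)\}.
\]
These $2S$ events cover $\Omega_0$, since otherwise we would have
\[
\Phi(V_0)<\Phi(U_0)<\Phi(V_1)<\dots<\Phi(U_{S-1})<\Phi(V_S)=\Phi(V_0).
\]
Hence one of them has probability at least $\frac1{3S}\ge\frac1{3\sigma}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
Choose $\sigma$ by $\sigma^{\alpha-1}=(\alpha-1)d/(2C_0\log d)$. For large $d$ we have $1\le\sigma\le d^{1/(\alpha-1)}$, so $\log(2\sigma)\le2\log d/(\alpha-1)$ and $\sigma^{2-\alpha}d\le d^{1/(\alpha-1)}\le n$. The hypotheses of Theorem \ref{t:main} therefore hold. Part (i) gives the claim, because
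\[
(\sigma^{2-\alpha}d)^\gamma=c_\alpha\Big(\frac d{\log d}\Big)^{\frac{2-\alpha}\alpha}d^{\frac{\alpha-1}\alpha}=c_\alpha d^{1/\alpha}(\log d)^{-\frac{2-\alpha}\alpha}.\qedhere
\]
\end{proof}

\end{document}
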